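# On Noncomputable Destabilizing Nonlinearities and Inapproximable Margins in Absolute Stability Analysis with Repeated Slope-Restricted Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one solution of a dual linear matrix inequality (LMI) yields a nonlinearity that destabilizes a feedback system. We ask whether some procedure can find such a nonlinearity for every system that is not absolutely stable, at least if the slope bound may be enlarged. The answer is negative for continuous-time multichannel systems with one repeated nonlinearity and a nonzero, arbitrarily small, direct feedthrough. We construct a stable plant of order ten with rational coefficients that is destabilized by an odd nonlinearity with slopes in $[0,1]$. Its closed loop is nevertheless globally asymptotically stable for every nondecreasing Lipschitz nonlinearity through the origin that is computable or piecewise differentiable, however steep. We also prove that, in the same setting, no algorithm distinguishes plants whose absolute stability margin is at most one from plants whose margin is infinite. Both results follow from a realization theorem, which prescribes the set of destabilizing nonlinearities by a piecewise linear functional equation.

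## I. Introduction

Many recurrent neural networks, and control loops containing neural networks, are feedback connections of a linear plant with many copies of one scalar nonlinearity. Such a system is absolutely stable if it is globally asymptotically stable for every nonlinearity with slopes in a given interval. Integral quadratic constraints [3] with O'Shea–Zames–Falb (OZF) multipliers [4] give sufficient conditions in the form of LMIs. In discrete time, even the test with dynamic multipliers is now known to be conservative [7]. A failed test therefore calls for separate evidence of instability.

Gyotoku et al. [1] obtained such evidence from the dual LMI. A dual solution of rank one determines a piecewise linear destabilizing nonlinearity and a nonzero equilibrium; see [2] for discrete time. Related discrete-time constructions give periodic orbits [5] and destabilizing nonlinearities for a lifted plant [6]. These works raise the question of how far extraction can go. One might hope to use dual solutions of higher rank, longer periodic orbits or larger LMIs, possibly at the price of a larger slope.

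We show that no such method can be complete, whatever increase in slope is allowed. All our plants have order ten, rational coefficients and a Hurwitz state matrix. The results are as follows.

1. For any integer slope bound $K\ge2$ and any piecewise linear functional equation, there is a plant whose destabilizing nonlinearities with slopes in $[0,K]$ are known exactly. Up to rescaling, they are the functions that equal the unit saturation on one fixed interval and solve the equation on an adjacent one (Theorem 1).
2. No algorithm separates plants that are destabilized by an odd nonlinearity with slopes in $[0,1]$ from plants that are absolutely stable for every slope bound (Corollary 1).
3. One plant of the first kind has only noncomputable destabilizing nonlinearities, for every slope bound. None of its closed loops has a nonzero equilibrium or periodic orbit (Corollary 2).

The proofs use many channels, the repetition of the nonlinearity, and a nonzero feedthrough matrix, whose norm can be made arbitrarily small. They do not cover one channel, independent nonlinearities, or strictly proper plants.

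The closest earlier work concerns undecidability of stability. This is known for discrete-time systems with a fixed saturation [8], for polynomial vector fields [11], [12], and for uniform boundedness of switched linear systems [9], [10]. Those theorems concern either one given vector field or an exact threshold. They do not exclude approximation of a margin. Indeed, the joint spectral radius can be computed to any accuracy, because periodic products approach it from below [13]. Our results show that this picture fails by an infinite factor for repeated time-invariant nonlinearities.

The main difficulty is to exclude every small perturbation of the intended nonlinearity, although the slope bound leaves ample room for such perturbations. We use two identical oscillators. Their natural frequencies agree for every relevant nonlinearity, so their phase difference integrates an error without leakage. Any persistent error eventually separates the phases and shuts the system down.

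The other ingredients are borrowed. Averaging and loop transformations are classical [15]. The piecewise affine coding of machines is standard [14], and coordinates that carry the scale of the state are common in undecidability proofs; see, for example, [11].

*Notation:* We write $t_+=\max(t,0)$, $\operatorname{clip}(t)=\min(t_+,1)$ and $\operatorname{sat}(t)=\max(-1,\min(t,1))$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and the maximum norm by $\|\cdot\|_\infty$. A Lipschitz function is *computable* if an algorithm approximates its value at any rational point to any requested accuracy. It is *piecewise differentiable* if it has only finitely many points of nondifferentiability in each bounded interval.

## II. Feedback Systems with Repeated Nonlinearities

### A. Absolute Stability and Its Margin

We consider the feedback system

$$
\Sigma:\quad \dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad w_i=\phi(z_i)\quad(i=1,\dots,m), \tag{1}
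$$

where $x\in\mathbb R^n$ and $A$ is Hurwitz. We call $G=(A,B,C,D)$ the plant. All systems below are well-posed for all nonlinearities under consideration.

**Definition 1.** We write $\phi\in\mathrm{slope}[0,k]$ if $\phi(0)=0$ and all difference quotients of $\phi$ lie in $[0,k]$. The union of these classes over $k>0$ is $\mathrm{slope}[0,\infty)$. The system $\Sigma$ is *stable* if its origin is globally asymptotically stable, and otherwise $\phi$ is *destabilizing*. The *absolute stability margin* is

$$
k^\star(G)=\sup\{k:\ \Sigma\text{ is stable for every }\phi\in\mathrm{slope}[0,k]\}.
$$

The following result is used only to interpret our theorems.

**Proposition 1** ([1]). *Let $\|D\|<1$, and consider either $\mathrm{slope}[0,1]$ or its odd subclass. Exactly one of the corresponding static OZF LMI and its dual is feasible. In the first case, $\Sigma$ is absolutely stable. If the dual has a rank-one solution, then a piecewise linear member of the class produces a nonzero equilibrium.*

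For $\lambda\ne0$, put $\phi_\lambda(z)=\phi(\lambda z)/\lambda$. This operation preserves each slope class. If $x(t)$ solves (1) for $\phi$, then $x(t)/\lambda$ solves it for $\phi_\lambda$. We call this *rescaling by* $\lambda$.

### B. Circuits and Loop Transformation

A *circuit* is an expression formed from the coordinates of $x$ by finitely many rational linear combinations and applications of the symbol $\phi$. Constants are not allowed. Every circuit $E$ satisfies $E^\phi(\lambda x)=\lambda E^{\phi_\lambda}(x)$. Given $K$, one can compute a Lipschitz constant of $E$ valid for all $\phi\in\mathrm{slope}[0,K]$.

**Lemma 1.** *Consider $\dot x=Ax+U(x)$, where each entry of $U$ is a rational linear combination of circuits of the form $\phi(E)$. For every rational $\vartheta>0$, one can compute rational $B,C,D$ such that (1) is this differential equation for every $\phi$, the matrix $D$ is strictly lower triangular, and $\|D\|\le\vartheta$.*

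*Proof.* Assign one channel to each occurrence of $\phi$, with inner occurrences first. This gives a strictly lower triangular $D$, of size $m_0$, say.

For an integer $L\ge1$, replace channel $j$ by $L^{m_0-j}$ identical copies, and use the average of their outputs in place of $w_j$. The closed loop is unchanged. For $i>j$, the block that replaces $D_{ij}$ has norm $|D_{ij}|L^{-(i-j)/2}$. Take $L$ large. ∎

**Lemma 2.** *Let $K\ge2$ and $\kappa=1/K$, and let $\tilde G=(A,B,\tilde C,\tilde D)$ have strictly lower triangular $\tilde D$. Define*

$$
G=\Big(A,\ B,\ \frac{\tilde C}{1-\kappa},\ \frac{\tilde D-\kappa I}{1-\kappa}\Big),\qquad
\tilde\phi\big((1-\kappa)z+\kappa\phi(z)\big)=\phi(z). \tag{2}
$$

*Then the following assertions hold.*

*(i) If $\phi\in\mathrm{slope}[0,\infty)$, then $\tilde\phi\in\mathrm{slope}[0,K]$. The loop $(G,\phi)$ is well-posed and has the same state trajectories as $(\tilde G,\tilde\phi)$.*

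*(ii) Every odd $\tilde\phi\in\mathrm{slope}[0,1]$ arises from an odd $\phi\in\mathrm{slope}[0,1]$.*

*(iii) If $\phi\in\mathrm{slope}[0,\infty)$ is computable, or piecewise differentiable, then so is $\tilde\phi$.*

*Proof.* The map $z\mapsto\tilde z=(1-\kappa)z+\kappa\phi(z)$ is an increasing bi-Lipschitz bijection. It turns a difference quotient $k$ into $k/(1-\kappa+\kappa k)<K$. Moreover, $z=Cx+Dw$ is equivalent to $(1-\kappa)z+\kappa w=\tilde Cx+\tilde Dw$. This proves (i).

For (ii), use the inverse substitution $z=(\tilde z-\kappa\tilde\phi(\tilde z))/(1-\kappa)$. It preserves oddness and keeps difference quotients in $[0,1]$.

For (iii), the inverse of a computable increasing bi-Lipschitz map is computable. Also, $\tilde\phi$ is differentiable at $\tilde z$ whenever $\phi$ is differentiable at $z$. ∎

## III. Main Results for Slope-Restricted Nonlinearity $\phi\in\mathrm{slope}[0,K]$

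Throughout this section, $K\ge2$ is a fixed integer and $\phi\in\mathrm{slope}[0,K]$.

### A. Specifications and Their Models

The next definition involves a constant $b$, fixed in the following subsection, that depends only on $K$.

**Definition 2.** A *specification* is an expression $Q(u)$ formed by finitely many rational linear combinations and positive parts from $1$, $u$, and terms $\psi_j(\alpha u+\alpha')$ with $1\le j\le l$. Here $\alpha,\alpha'$ are rational, and $u\mapsto\alpha u+\alpha'$ maps $[0,1]$ into itself. A nonlinearity $\phi$ is a *model* of $Q$ if

- $\phi=\operatorname{sat}$ on $[-b,b]$, and
- $Q(u)=0$ for all $u\in[0,1]$, when $\psi_j(t)=\phi(b+j-1+t)-\phi(b+j-1)$.

Absolute values, minima and maxima can be written with positive parts. One specification can therefore express finitely many piecewise linear functional equations and inequalities.

### B. Concrete Construction of the Plant

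*Parameters.* We write $O(\nu)$ for a quantity bounded by an absolute multiple of $\nu$. The symbol $C_1$ denotes constants that depend only on $K$ and $M$; only finitely many occur. Choose positive rational parameters in this order.

1. Let $\nu\le1/20$ be a sufficiently small absolute constant, and put $M=1/\nu$ and $\tau=\nu/(KM)$.
2. Choose $\mu\le\nu$ so that $C_1\mu\le\tau/4$ for every $C_1$.
3. Choose $\Lambda\ge2C_1+1$ for the constant $C_1$ of Lemma 5.
4. Choose $\delta\le\min(\nu\tau,\tau/\Lambda)$ and $b\ge\max(40KM^2,\,2K/\delta+1)$.

The state is

$$
x=(s,y,\bar y,e,p^1,p^2)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R^2 .
$$

Here $s$ sets the scale, $y$ and $\bar y$ are the two oscillators, and $e$ is a filtered error. The blocks $p^1,p^2$ serve only to exclude periodic orbits.

*Coarse test.* The following circuits depend only on $s$:

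$$
\begin{aligned}
h&=\tfrac12[\phi(s)-\phi(-s)],\qquad f=\tfrac12[\phi(bs)-\phi(-bs)]-h,\\
\Gamma&=\tfrac12\Big[\phi\Big(\tfrac2\delta(h-s)+s\Big)-\phi\Big(\tfrac2\delta(h-s)-s\Big)\Big]-s-\tfrac{2K}{\delta}f .
\end{aligned}
$$

The sign of $\Gamma$ will test whether $\phi_s$ roughly resembles the saturation.

*Alarm.* For scalar $u$ and $v\in\mathbb R^2$, define

$$
\begin{aligned}
\sigma(u)&=\tfrac12[\phi(u)-\phi(u-8Ms)],\\
\beta(v)&=\sum_{j=1}^2[\sigma(4v_j-4s)+\sigma(-4v_j-4s)],\\
a&=\beta(2y-2\bar y)+\sum_{v\in\{y,\bar y,p^1,p^2\}}\sigma\big(2s-3\beta(4v)\big).
\end{aligned}
$$

For $s\ge0$ and every $u$,

$$
0\le\sigma(u)\le4KMs,\qquad a\ge0. \tag{3}
$$

The alarm $a$ will respond when the oscillators separate or a planar block approaches zero.

*Exact test.* Put $\zeta=2y_1$ and

$$
\begin{aligned}
\chi(u)&=\tfrac12[\phi(2u-s)-\phi(-bs)],\\
d&=\chi(\zeta)+\chi(\zeta-s)-\chi(-\zeta)-\chi(-\zeta-s)-\zeta .
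\end{aligned}
$$

Given $Q$, choose a rational $L$ that bounds the absolute values of all its subexpressions for $u\in[0,1]$ and $\phi\in\mathrm{slope}[0,K]$. Turn $Q$ into a circuit by the substitutions

$$
\begin{gathered}
1\to s,\qquad u\to\chi(\zeta),\qquad t_+\to L\chi(t/L),\\
\psi_j(\alpha u+\alpha')\to\phi\big((b+j-1+\alpha')s+\alpha\chi(\zeta)\big)-\phi\big((b+j-1)s\big).
\end{gathered}
$$

Multiply this circuit by a positive rational number to obtain $\hat Q$ with $|\hat Q|\le s$ whenever $|\zeta|\le2s$, for all $\phi$. Define the residual

$$
r=f+\chi(2d)+\chi(-2d)+\chi(\hat Q)+\chi(-\hat Q). \tag{4}
$$

It depends only on $(s,\zeta)$ and has two properties.

**(R1)** If $|\zeta|\le2s$, all five terms in (4) are nonnegative. Indeed, $|d|\le5K|\zeta|\le10Ks$ and $b\ge41K$, and $\chi(u)\ge0$ whenever $2u-s\ge-bs$.

**(R2)** Suppose $s=1$, $|\zeta|\le2$, and $\phi=\operatorname{sat}$ on $[-b,b]$. Then $\chi=\operatorname{clip}$ at all arguments that occur, $f=d=0$, and $\hat Q$ is a positive multiple of $Q(\operatorname{clip}\zeta)$.

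Choose a rational $\eta>0$ such that $\eta|r|\le\delta$ for all $\phi$ whenever $|s|\le2$ and $|y_1|\le24KM$.

*State equation.* Let

$$
J_j=\begin{bmatrix}0&-j\\1&0\end{bmatrix},\qquad
q=\tfrac12\big[\phi\big(M(\bar y_1-\tfrac s2+e)\big)-\phi\big(M(\bar y_1-\tfrac s2)\big)\big].
$$

The closed loop is

$$
\begin{aligned}
\dot s&=\tfrac{\delta}{2K}\Gamma-a,\\
\dot y&=(J_1-\mu I)y+\mu\,(3\sigma(My_1),\ 0)^T,\\
\dot{\bar y}&=(J_1-\mu I)\bar y+\mu\,(3\sigma(M\bar y_1),\ q)^T,\\
\dot e&=-e+\Lambda a+\eta r,\\
\dot p^j&=(J_j-I)p^j+\big(2\sigma(p^j_1)-s,\ 2\sigma(p^j_2)-s\big)^T\quad(j=1,2).
\end{aligned} \tag{5}
$$

This has the form required by Lemma 1. Its linear part is block triangular, with diagonal blocks $-\delta/(2K)$, $J_1-\mu I$, $-1$ and $J_j-I$, so it is Hurwitz. The vector field is globally Lipschitz.

### C. Trajectories That Do Not Converge

Call a bounded solution of (5), defined for all $t\in\mathbb R$, *persistent* if

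$$
\Gamma(1)\ge0,\qquad 1\le s(t)\le1+4\delta,\qquad\Gamma(s(t))\ge0\quad(t\in\mathbb R).
$$

**Lemma 3.** *The following assertions hold.*

*(i) If $s>0$ and $\Gamma(s)\ge0$, then $f(s)\le\delta s$ and $|h(s)-s|\le\delta s$.*

*(ii) There is a constant $c$, independent of $\phi$, such that $\|x(t)\|\le c\|x(0)\|$ for all $t\ge0$.*

*(iii) If a solution does not converge to zero, then, after a rescaling, every solution in its $\omega$-limit set is persistent.*

*Proof of (i).* Rescale to $s=1$. The first term of $\Gamma$ is at most $K$, so $f\le\delta/2$. Since $0\le h\le K$, both arguments in that term lie in $[-b,b]$. If $|h-1|\ge\delta$, they both lie in $[1,b]$ or both lie in $[-b,-1]$. The term is then at most $f<1$, which gives $\Gamma<0$.

*Proof of (ii).* Suppose $0<s\le s'\le2s$ and $\Gamma(s),\Gamma(s')\ge0$. By (i),

$$
(1-\delta)s'\le h(s')\le h(s)+f(s)\le(1+2\delta)s,
\quad\text{so}\quad s'\le(1+4\delta)s. \tag{6}
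$$

In particular, at least one of $\Gamma(s)$ and $\Gamma(2s)$ is negative. By (3), a positive level at which $\Gamma<0$ cannot be crossed upward. The hyperplane $s=0$ is invariant, and negative $s$ is handled by rescaling by $-1$. Therefore

$$
|s(t)|\le2|s(t_0)|\qquad(t\ge t_0). \tag{7}
$$

The other equations form a cascade of Hurwitz linear systems. Up to constants independent of $\phi$, the inputs to $y$ and $p^j$ are bounded by $|s|$, the input to $e$ by $|s|+\|y\|$, and the input to $\bar y$ by $|s|+|e|$. This proves (ii). It also shows that $s\to0$ implies $x\to0$.

*Proof of (iii).* We may assume $s>0$. Since $s$ does not tend to zero, (7) gives $0<s_-\le s_+<\infty$, where $s_-=\liminf s$ and $s_+=\limsup s$.

If $s_-<s_+$, every level between them is crossed upward, so $\Gamma\ge0$ on $[s_-,s_+]$. If $s_-=s_+$, then $\Gamma(s_-)\ge0$, since otherwise $\dot s$ would eventually stay below a negative constant. Rescale to $s_-=1$. Then (6) gives $s_+\le1+4\delta$. The $\omega$-limit set is nonempty, compact and invariant, and its $s$-coordinates lie in $[1,s_+]$. ∎

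Write $(\rho,\theta)$ and $(\bar\rho,\bar\theta)$ for the polar coordinates of $y$ and $\bar y$.

**Lemma 4.** *Along a persistent solution, at all times,*

$$
\rho,\bar\rho\in[0.9,1],\qquad 0<\|p^j\|\le7,\qquad r\ge0,\qquad0\le e\le9\tau .
$$

*The angles can be chosen continuous with $|\theta-\bar\theta|<\pi$.*

*Proof.* **Step 1: upper bounds.** Since $\Gamma\le2K$, the first equation of (5) gives

$$
\int_t^{t+1}a\,dt'\le4\delta+\delta=5\delta. \tag{8}
$$

By (3), $\sigma\le8KM$. The solution is bounded on $\mathbb R$, so variation of constants gives $\|y\|\le24KM$. Hence $\eta|r|\le\delta$. Using (8) in the equation for $e$, we obtain

$$
|e|\le8\Lambda\delta+\delta\le9\tau,\qquad|q|\le KM|e|/2\le5\nu .
$$

The matrix $J_j$ is skew-adjoint for the norm $(v_1^2+jv_2^2)^{1/2}$. It follows that all four planar blocks have norm at most $32KM$.

All arguments of $\phi$ in the circuits $\sigma$ now lie in $[-40KM^2,40KM^2]\subset[-b,b]$. Thus $\sigma\le h(1)+f(1)\le2$. Repeating the previous estimate shows that all four blocks have norm at most $7$. Each of their coordinates has speed at most $24$.

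Every argument $u$ of $\sigma$ now satisfies $|u|\le7M$, so $u-8Ms\in[-b,-1]$. Lemma 3(i) at $s=1$ gives

$$
\sigma(u)\le\delta\quad(u\le-1),\qquad|\sigma(u)-1|\le2\delta\quad(u\ge1). \tag{9}
$$

**Step 2: the alarm.** By (9), $\beta(v)\le4\delta$ if $\|v\|_\infty\le3/4$, and $\beta(v)\ge1-2\delta$ if $\|v\|_\infty\ge3/2$. Hence $a\ge1/2$ whenever $\|y-\bar y\|_\infty\ge3/4$ or some planar block has maximum norm at most $3/16$. We claim that, at all times,

$$
\|y-\bar y\|_\infty<1,\qquad\|v\|_\infty>1/8\quad(v=y,\bar y,p^1,p^2). \tag{10}
$$

Otherwise the speed bound would give $a\ge1/2$ on an interval of length $1/400$, contrary to (8).

**Step 3: the radii.** Put $T(u)=\phi(Mu)/2$. Each oscillator obeys $\dot\rho=\mu F$ and $\dot\theta=1+\mu H$ in its own polar coordinates, where

$$
\begin{aligned}
F&=-\rho+3S\cos\theta+q\sin\theta,&H&=(-3S\sin\theta+q\cos\theta)/\rho,\\
S&=T(u)-T(u-8s),&q&=T(u-\tfrac s2+e)-T(u-\tfrac s2),
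\end{aligned}
$$

and $u=\rho\cos\theta$. For the first oscillator, $e$ is replaced by zero.

On $\rho\in[1/8,7]$, $s\in[1,2]$, $|e|\le1$, the functions $F,H$ are bounded by $C_1$ and are $C_1$-Lipschitz in $(\rho,s,e)$. We can therefore use the angle as the independent variable:

$$
\frac{d\rho}{d\theta}=\mu F-\mu^2\frac{FH}{1+\mu H},\qquad
\frac{dt}{d\theta}=1-\mu H+\mu^2\frac{H^2}{1+\mu H}. \tag{11}
$$

The two fractions have the same boundedness and Lipschitz properties.

A *cycle* is an angle interval $[2\pi k,2\pi(k+1)]$. Each cycle lasts between $6$ and $7$ time units, and $|d\rho/d\theta|\le\tau/4$. By (9), $S$ is within $2\delta$ of the indicator of $\{\cos\theta>0\}$ unless $|\cos\theta|\le8/M$. Thus, over any cycle,

$$
\int\big|S-\mathbf 1_{\{\cos\theta>0\}}\big|\,d\theta=O(\nu). \tag{12}
$$

Let $\rho_k$ be the radius at angle $2\pi k$. Integrating (11) gives

$$
\rho_{k+1}-\tfrac3\pi=(1-2\pi\mu)\big(\rho_k-\tfrac3\pi\big)+\mu\,O(\nu). \tag{13}
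$$

The sequence is bounded for $k\in\mathbb Z$, so $\rho_k=3/\pi+O(\nu)$. Since $3/\pi=0.954\ldots$, both radii stay in $[0.9,1]$.

By (10), $y$ and $\bar y$ never point in opposite directions, which proves the assertion on the angles. Finally, $|\zeta|\le2s$, so $r\ge0$ by (R1). Variation of constants on $(-\infty,t]$ then gives $e\ge0$. ∎

The next lemma is the central estimate. A positive $e$ advances the second oscillator, and only variation of $s$ can compensate for this advance.

**Lemma 5.** *For every persistent solution, there is a constant $c$ such that*

$$
\int_0^te\,dt'\le C_1\int_0^t|\dot s|\,dt'+c\qquad(t\ge0). \tag{14}
$$

*Proof.* **Step 1: comparison at equal angles.** Let $t_k$ and $\bar t_k$ be the times at which the oscillators have angle $2\pi k$. The lag $\ell_k=t_k-\bar t_k$ satisfies $|\ell_k|\le7$ by Lemma 4.

On the $k$th cycle, regard both radii as functions of a common angle $\theta$. Bars denote quantities of the second oscillator, and $q$ always refers to that oscillator. Define

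$$
\Delta_k=\bar\rho_k-\rho_k,\qquad s_k=s(t_k),\qquad V_k=\int_{t_k-7}^{t_k+14}|\dot s|\,dt .
$$

Let $E_k$ and $e_k$ be the maximum and minimum of $e$ on $[\bar t_k,\bar t_{k+1}]$, and put $Z_k=|\Delta_k|+E_k+V_k$. During this cycle, both oscillators see values of $s$ within $V_k$ of $s_k$. Gronwall's inequality in (11) gives

$$
|\bar\rho(\theta)-\rho(\theta)-\Delta_k|\le C_1\mu Z_k\le\nu Z_k. \tag{15}
$$

Subtracting the equations (11) for the two oscillators, we obtain

$$
\frac{\Delta_{k+1}-\Delta_k}{\mu}=\int(\bar F-F)\,d\theta+R_k,\qquad
\frac{\ell_{k+1}-\ell_k}{\mu}=\int(\bar H-H)\,d\theta+R_k'. \tag{16}
$$

Here and in Steps 2 and 3, $s$ is frozen at $s_k$ in all integrands. The remainders account for this freezing and for the $\mu^2$ terms. They satisfy

$$
|R_k|,\ |R'_k|\le O(\nu)Z_k+C_1V_k .
$$

**Step 2: change of variables.** For $\lambda\in[0,1]$, let $u_\lambda(\theta)=((1-\lambda)\rho+\lambda\bar\rho)\cos\theta$. On each of the two arcs where $|\sin\theta|\ge\tau$, this function is monotone and $|u_\lambda'|\ge\tau/2$. The remaining angles have total length at most $2\pi\tau$. Hence every bounded Borel function $W\ge0$ satisfies

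$$
\int W(u_\lambda(\theta))\,d\theta\le2\pi\tau\sup W+\frac4\tau\int_{\mathbb R}W. \tag{17}
$$

Each value in $[-0.6,0.6]$ is taken exactly twice in a cycle, with $1/2\le|u_\lambda'|\le2$. If $W$ is supported in that interval, then

$$
\int_{\mathbb R}W\le\int W(u_\lambda(\theta))\,d\theta\le4\int_{\mathbb R}W. \tag{18}
$$

Take a Borel version of $T'$ with values in $[0,KM]$. Let $W_0$ be its restriction to $|u|\le1/M$, and $W_1$ its restriction to $1/M<|u|\le b/M$, both extended by zero. Lemma 3(i) gives

$$
\Big|\int W_0-1\Big|\le\delta,\qquad\int W_1\le\delta .
$$

By the choice of $\tau$ and $\delta$, the right side of (17) is $O(\nu)$ for every translate of $W_1$.

**Step 3: the nonlinear terms.** For each $\theta$,

$$
|\bar S-S|\le|\bar\rho-\rho|\,|\cos\theta|\int_0^1\big[W_0(u_\lambda)+W_1(u_\lambda)+W_1(u_\lambda-8s_k)\big]\,d\lambda .
$$

Where $W_0(u_\lambda)\ne0$, we have $|\cos\theta|\le2/M=2\nu$. Thus (15), (17) and (18) give

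$$
\int|\bar S-S|\,d\theta\le O(\nu)Z_k. \tag{19}
$$

By (12), $\int S\sin\theta\,d\theta=O(\nu)$. The function $1/\bar\rho-1/\rho$ starts the cycle with absolute value at most $2|\Delta_k|$. By (15) and the bound on $d\rho/d\theta$, it stays within $O(\nu)Z_k$ of its initial value. Consequently,

$$
\Big|\int S\sin\theta\,\Big(\frac1{\bar\rho}-\frac1\rho\Big)d\theta\Big|\le O(\nu)Z_k. \tag{20}
$$

Finally, write

$$
q=\int_0^e(W_0+W_1)\big(\bar\rho\cos\theta-\tfrac{s_k}2+v\big)\,dv\ \ge0 .
$$

The $W_1$ part has angle integral at most $O(\nu)E_k$. The $W_0$ part is supported where $\bar\rho\cos\theta\in[0.4,0.6]$, and there $\cos\theta/\bar\rho\ge0.4$. In that part, replace the upper limit $e$ by $E_k$ for an upper bound and by $e_k$ for a lower bound. Then (18) yields

$$
\int q\,d\theta\le5E_k,\qquad
\int\frac{q\cos\theta}{\bar\rho}\,d\theta\ge\frac{e_k}3-O(\nu)E_k. \tag{21}
$$

**Step 4: summation.** Substituting (15) and (19)–(21) into (16), we find

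$$
\begin{aligned}
|\Delta_{k+1}|&\le(1-5\mu)|\Delta_k|+\mu(6E_k+C_1V_k),\\
\ell_{k+1}-\ell_k&\ge\mu\big(e_k/3-O(\nu)(|\Delta_k|+E_k)-C_1V_k\big).
\end{aligned}
$$

Sum over $0\le k<N$, and let $c$ denote constants independent of $N$. The first inequality gives

$$
\sum|\Delta_k|\le2\sum E_k+C_1\sum V_k+c .
$$

Since the lags are bounded, the second gives

$$
\sum e_k\le O(\nu)\sum E_k+C_1\sum V_k+c .
$$

We have $\dot e\ge-e$, and two cycles last at most $14$ time units. Therefore $e_{k+1}\ge\exp(-14)E_k$. For a sufficiently small absolute $\nu$, it follows that

$$
\sum E_k\le C_1\sum V_k+c .
$$

The integral of $e$ over the $k$th cycle is at most $7E_k$. Each time belongs to at most four of the intervals defining the $V_k$. Since $e$ and $\dot s$ are bounded, (14) follows. Its constant $C_1$ does not depend on $\mu$, $\Lambda$, $\delta$, $b$ or $Q$, so the order in which the parameters were chosen is legitimate. ∎

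### D. Exact Description of Destabilizing Nonlinearities

**Theorem 1.** *Fix an integer $K\ge2$. Given a specification $Q$ and a rational $\vartheta>0$, one can compute a rational plant with $n=10$, $A$ Hurwitz, $D$ strictly lower triangular and $\|D\|\le\vartheta$, such that the following assertions hold for every $\phi\in\mathrm{slope}[0,K]$.*

*(i) If $\phi_\lambda$ is a model of $Q$ for some $\lambda\ne0$, then $\phi$ is destabilizing.*

*(ii) If $\phi$ is destabilizing, then $\phi_\lambda$ is a model of $Q$ for some $\lambda\ne0$.*

*(iii) The system $\Sigma$ has no nonzero equilibrium and no nonconstant periodic solution.*

We obtain the plant by applying Lemma 1 to (5). The parameters other than $\eta$ are fixed rational numbers, and $\hat Q$ and $\eta$ can be computed from $Q$.

*Proof of (i).* Rescale so that $\phi$ is a model. Let $y$ solve the second equation of (5) with $s\equiv1$ and $y(0)=(3/\pi,0)^T$. The bounds (9) hold with $\delta=0$. Induction over the cycles, using (13), shows that $\|y(t)\|\in[0.9,1]$ for all $t\ge0$. Put

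$$
s=1,\quad\bar y=y,\quad e=0,\quad p^1=(\cos t,\sin t)^T,\quad
p^2=\Big(\cos\sqrt2t,\ \tfrac{1}{\sqrt2}\sin\sqrt2t\Big)^T .
$$

Then $\Gamma=0$ and $q=0$. Each planar block $v$ has $\|v\|_\infty\ge1/2$, so $\beta(4v)\ge1$ and $a=0$. Property (R2) gives $r=0$. Also, $2\sigma(p^j_i)-1=p^j_i$. These functions therefore solve (5), and they do not converge to zero.

*Proof of (ii).* By Lemma 3(ii), the origin is Lyapunov stable. Hence some solution does not converge to zero. After rescaling, Lemma 3(iii) supplies a persistent solution. Let $c$ denote constants independent of $t$.

Because $\Gamma(s(t))\ge0$, we have $|\dot s|\le\dot s+2a$. Thus

$$
\int_0^t|\dot s|\le2\int_0^ta+c .
$$

Integrating the equation for $e$ and applying Lemma 5 gives

$$
\Lambda\int_0^ta+\eta\int_0^tr\le\int_0^te+c\le2C_1\int_0^ta+c .
$$

Since $\Lambda>2C_1$, the nonnegative functions $a$ and $r$ are integrable on $[0,\infty)$. So is $|\dot s|$, and $s$ has a limit $s_\infty\in[1,1+4\delta]$ with $\Gamma(s_\infty)\ge0$. The function $r(t)$ is uniformly continuous, so it tends to zero.

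In every cycle, $\zeta=2y_1$ takes every value in $[0,1.8]$. Therefore $r(s_\infty,\zeta)=0$ for all $\zeta\in[0,s_\infty]$. Rescale by $s_\infty$. By (R1), each term of (4) then vanishes for $s=1$ and all $\zeta\in[0,1]$.

From $f=0$, we see that $\phi$ is constant on $[-b,-1]$ and on $[1,b]$. Hence $\chi$ vanishes at all nonpositive arguments that occur, and

$$
d=\chi(\zeta)-\zeta\qquad(0\le\zeta\le1).
$$

By Lemma 3(i), $\chi(1)=h(1)>0$. Let $u_*\in[0,1)$ be the largest zero of $\chi$. From $\chi(2d)=\chi(-2d)=0$, we obtain

$$
2|\chi(\zeta)-\zeta|\le u_*\qquad(0\le\zeta\le1).
$$

At $\zeta=u_*$ this reads $2u_*\le u_*$. So $u_*=0$, and $\chi(\zeta)=\zeta$ on $[0,1]$. Together with $\phi(0)=0$, this proves $\phi=\operatorname{sat}$ on $[-b,b]$.

Finally, $\chi(\hat Q)=\chi(-\hat Q)=0$ gives $\hat Q=0$. By (R2), the rescaled nonlinearity is a model of $Q$.

*Proof of (iii).* A nonzero periodic solution, constant or not, lies in its own $\omega$-limit set. The proof of (ii) therefore applies to this solution. Its coordinate $s$ converges, and so is constant. After rescaling, $s=1$, $\phi=\operatorname{sat}$ on $[-b,b]$, and $0<\|p^j\|\le7$. For $p=p^j$, we then have

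$$
\frac12\frac d{dt}(p_1^2+jp_2^2)=p_1(\operatorname{sat}p_1-p_1)+jp_2(\operatorname{sat}p_2-p_2)\le0 .
$$

Periodicity forces equality at all times, so $\dot p^j=J_jp^j$. Both blocks are nonzero, and their frequencies are $1$ and $\sqrt2$. They have no common period, which is a contradiction. ∎

### E. Examples

For $Q=0$, the unit saturation is destabilizing. Every differentiable member of $\mathrm{slope}[0,K]$ gives a stable loop, however closely it approximates the saturation. So does $k\operatorname{sat}$ for every $k\in[0,K]$ other than $1$.

Next, take

$$
Q(u)=\big|\psi_1(\tfrac u2)-\tfrac14\psi_1(u)\big|+\big|\psi_1(\tfrac{1+u}2)-\tfrac14\psi_1(u)-\tfrac{1+2u}8\big| .
$$

The function $\psi_1(u)=u^2/2$ is a solution. It is the only one, since the supremum distance between two solutions is at most a quarter of itself. For this plant, every destabilizing member of $\mathrm{slope}[0,K]$ contains an exact parabolic arc.

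## IV. Main Results for Nonlinearity of Arbitrary Slope $\phi\in\mathrm{slope}[0,\infty)$

### A. Specifications That Encode Computations

A set $\mathcal P\subset\{0,1\}^{\mathbb N}$ is *effectively closed* if some program, reading $\omega$ one bit at a time, runs forever exactly when $\omega\in\mathcal P$. Put

$$
\operatorname{code}(\omega)=\sum_{i\ge1}2\omega_i3^{-i}.
$$

The bits of $\omega$ can be computed from approximations to $\operatorname{code}(\omega)$.

**Lemma 6.** *From a program for $\mathcal P$, one can compute a specification $Q$ with the following properties.*

*(i) If $\mathcal P\ne\emptyset$, then $Q$ has an odd model in $\mathrm{slope}[0,1]$.*

*(ii) Every model satisfies $3\psi_l(1)-1=\operatorname{code}(\omega)$ for some $\omega\in\mathcal P$.*

*(iii) No model is piecewise differentiable.*

*Proof.* Convert the program into a counter machine [16]. Its instructions increment a counter, decrement a counter or branch if it is zero, read a bit and branch, or halt. By reading and storing a further bit after each simulated step, we arrange that every infinite run reads infinitely many bits.

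Let the instructions be numbered $1,\dots,I$. Represent a configuration by

$$
X=(i/I,\ 2^{-c_1},\dots,2^{-c_N},\ v)\in[0,1]^{N+2},
$$

where $i$ is the current instruction, the $c_j$ are the counters, and $v$ codes the unread bits. Each step updates the instruction coordinate and does one of the following.

- An increment halves one counter coordinate.
- A zero test either keeps a coordinate equal to $1$, or doubles a coordinate that is at most $1/2$.
- A read either sends $v\le1/3$ to $3v$, or sends $v\ge2/3$ to $3v-2$.

A halting instruction has no successor. The one-step relation $\mathcal R$ is thus a finite union of rational polytopes in $[0,1]^{2N+4}$.

For $v\in[0,1]$, an infinite $\mathcal R$-path starts at $X_0=(1/I,1,\dots,1,v)$ if and only if $v\in\operatorname{code}(\mathcal P)$. Indeed, such a path describes an infinite run, and its infinitely many reads determine the ternary expansion of $v$.

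Write each polytope by inequalities $\alpha\cdot X+\alpha'\cdot X'\le\alpha''$, and define

$$
\Theta(u,X,X')=\min_{\text{polytopes}}\ \sum_{\text{inequalities}}(\alpha\cdot X+\alpha'\cdot X'-\alpha''u)_+ .
$$

For $u>0$, this vanishes exactly when $(X,X')/u\in\mathcal R$. Compute a rational $L_0$ such that $u\mapsto\Theta(u,\xi(u),2\xi(u/2))$ is $L_0$-Lipschitz whenever the coordinates of $\xi$ are $2$-Lipschitz.

Let $l=N+3$, and abbreviate

$$
g(u)=3\psi_1(u)-u,\qquad\xi_j(u)=3\psi_{j+1}(u)-u\quad(1\le j\le N+2).
$$

Let $Q$ express the following conditions for $u\in[0,1]$:

$$
g(u/2)=g(u)/2,\qquad g\big((1+u)/2\big)=\tfrac12\min(u,1-u), \tag{22}
$$

$$
\Theta\big(u,\xi(u),2\xi(u/2)\big)\le L_0\,g(u), \tag{23}
$$

$$
(\xi_1(1),\dots,\xi_{N+1}(1))=(1/I,1,\dots,1). \tag{24}
$$

Conditions (22) say exactly that $g(u)$ is the distance from $u$ to $\{2^{-i}:i\ge0\}$. This function has infinitely many corners in $[0,1]$, which proves (iii).

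At $u=2^{-i}$, the right side of (23) is zero. The points $X_i=2^i\xi(2^{-i})$ therefore form an infinite $\mathcal R$-path. Together with (24), this proves (ii).

For (i), take an infinite path $(X_i)$ for some $\omega\in\mathcal P$. Set $\xi(2^{-i})=2^{-i}X_i$ and $\xi(0)=0$, and interpolate linearly. The slopes are the coordinates of $2X_i-X_{i+1}$, which lie in $[-1,2]$. Take $g$ as in (22). The left side of (23) is $L_0$-Lipschitz and vanishes at every $2^{-i}$, so (23) holds.

All the resulting $\psi_j$ vanish at zero and have slopes in $[0,1]$. Attach them successively to the saturation on $[0,b]$, continue by a constant beyond $b+l$, and take the odd extension. ∎

### B. Limits on Extraction of Destabilizing Nonlinearities

**Theorem 2.** *Fix a rational $\vartheta>0$. From a program for an effectively closed set $\mathcal P$, one can compute a rational plant with $n=10$, $A$ Hurwitz and $\|D\|<\vartheta$, well-posed for every $\phi\in\mathrm{slope}[0,\infty)$, such that the following assertions hold.*

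*(i) If $\mathcal P\ne\emptyset$, some odd $\phi\in\mathrm{slope}[0,1]$ is destabilizing. In particular, $k^\star\le1$.*

*(ii) If $\mathcal P=\emptyset$, then $k^\star=\infty$.*

*(iii) No destabilizing $\phi\in\mathrm{slope}[0,\infty)$ is piecewise differentiable. If one is computable, then $\mathcal P$ has a computable element.*

*(iv) No $\phi\in\mathrm{slope}[0,\infty)$ produces a nonzero equilibrium or a nonconstant periodic solution.*

*Proof.* Fix an integer $K\ge2$ with $2/(K-1)<\vartheta$. Apply Theorem 1 to the specification of Lemma 6, obtaining $\tilde G$ with $\|\tilde D\|\le1/K$. Define $G$ by (2). Then $\|D\|\le2/(K-1)<\vartheta$, and Lemma 2(i) gives well-posedness.

Assertion (i) follows from Lemma 6(i), Theorem 1(i) and Lemma 2(ii). Assertion (iv) follows from Theorem 1(iii) and Lemma 2(i).

For (ii) and (iii), let $\phi\in\mathrm{slope}[0,\infty)$ be destabilizing. By Lemma 2(i) and Theorem 1(ii), $\tilde\phi_\lambda$ is a model for some $\lambda\ne0$. Lemma 6(ii) shows that $\mathcal P\ne\emptyset$, which proves (ii). Lemmas 6(iii) and 2(iii) show that $\phi$ is not piecewise differentiable.

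Suppose that $\phi$ is computable. Then so is $\tilde\phi$. At any rational point between $\lambda$ and $b\lambda$, the value of $\tilde\phi$ is $\lambda$. Hence $\lambda$ is a computable real, and $\tilde\phi_\lambda$ is computable. By Lemma 6(ii), $\operatorname{code}(\omega)$ is computable for some $\omega\in\mathcal P$, and so is $\omega$. ∎

*Remark.* In case (ii), convergence is exponential with constants independent of $\phi$. The set $\mathrm{slope}[0,K]$ is compact under locally uniform convergence, and solutions of (5) depend continuously on the nonlinearity and the initial state. When $Q$ has no model, Theorem 1 and compactness give a common time by which every solution starting on the unit sphere has reached norm below $1/2$. Rescaling and Lemma 3(ii) then give a common exponential bound. The gap between (i) and (ii) therefore persists under a uniform definition of absolute stability.

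### C. Consequences for LMI Tests and Their Duals

Call a plant *admissible* if it is rational, has $n=10$, $A$ Hurwitz and $\|D\|<1$, and is well-posed for all $\phi\in\mathrm{slope}[0,\infty)$. The number of channels is unrestricted.

**Corollary 1.** *For admissible plants, the following assertions hold.*

*(i) No algorithm decides whether $k^\star\le1$ or $k^\star=\infty$, even under the promise that one of these is true.*

*(ii) Every algorithm, terminating or not, that accepts only plants with $k^\star<\infty$ fails to accept some plant with $k^\star\le1$.*

*(iii) Every terminating algorithm that accepts only plants absolutely stable for $\mathrm{slope}[0,1]$ rejects some plant with $k^\star=\infty$.*

*The same assertions hold if only odd nonlinearities are considered.*

*Proof.* Given a Turing machine, take the program that ignores its input bits and simulates that machine. Its set $\mathcal P$ is empty exactly when the machine halts. By Theorem 2, the resulting plant has $k^\star=\infty$ if the machine halts. Otherwise it has an odd destabilizing nonlinearity in $\mathrm{slope}[0,1]$.

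A counterexample to (i) or (iii) would decide the halting problem. A counterexample to (ii) would recognize the set of machines that do not halt. Both are impossible. ∎

Assertion (i) excludes approximation of the margin within any finite factor. Assertion (ii) applies to every sound method that searches for finite, mechanically checkable certificates of instability, including any computable hierarchy of dual LMIs with rank conditions.

**Corollary 2.** *There is an admissible plant with the following properties.*

*(i) It is destabilized by an odd member of $\mathrm{slope}[0,1]$.*

*(ii) It is stable for every computable $\phi\in\mathrm{slope}[0,\infty)$ and for every piecewise differentiable $\phi\in\mathrm{slope}[0,\infty)$.*

*(iii) It has no nonzero equilibrium or nonconstant periodic solution for any $\phi\in\mathrm{slope}[0,\infty)$.*

*Proof.* We use the classical example of a nonempty effectively closed set without computable elements; see [17]. Let $\mathcal P$ consist of all $\omega$ such that, for each $i$, the bit $\omega_i$ differs from the output of program $i$ on input $i$ whenever that computation halts with a bit.

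Violations of this condition can be enumerated, so $\mathcal P$ is effectively closed. Each bit has at least one permitted value, so $\mathcal P\ne\emptyset$. No program computes an element of $\mathcal P$, since it would violate the condition at its own index. Apply Theorem 2 with $\vartheta=1$. ∎

For this plant, Proposition 1 shows that both dual LMIs of [1] are feasible and that neither has a rank-one solution. No algorithm can output a destabilizing nonlinearity from a dual solution of any rank, because there is no computable one to output. Nor can finitely many consistent conditions $\phi(z_i^*)=w_i^*$ force instability. Their piecewise linear interpolant always gives a stable loop, even if the data are noncomputable.

## V. Conclusions

For continuous-time systems with a repeated slope-restricted nonlinearity and direct feedthrough, we showed that the set of destabilizing nonlinearities can be prescribed by a piecewise linear functional equation. As a result, the absolute stability margin cannot be approximated within any factor. Moreover, a system can fail to be absolutely stable although none of its closed loops has a nonzero equilibrium or periodic orbit and none of its destabilizing nonlinearities is computable. Extraction theorems for this class therefore need an additional hypothesis, such as the rank condition of [1].

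The exact test (4) applies the nonlinearity to its own instantaneous output, and this requires $D\ne0$. Our argument leaves open whether the same phenomena occur for strictly proper plants or for a single channel.

## References

[1] H. Gyotoku, T. Yuno, Y. Ebihara, V. Magron, D. Peaucelle, and S. Tarbouriech, "On dual of LMIs for absolute stability analysis of nonlinear feedback systems with static O'Shea-Zames-Falb multipliers," arXiv:2411.14339, 2024.

[2] H. Gyotoku, T. Yuno, Y. Ebihara, D. Peaucelle, S. Tarbouriech, and V. Magron, "Detecting destabilizing nonlinearities in absolute stability analysis of discrete-time feedback systems," arXiv:2503.05875, 2025.

[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, pp. 819–830, 1997.

[4] J. Carrasco, M. C. Turner, and W. P. Heath, "Zames-Falb multipliers for absolute stability: From O'Shea's contribution to convex searches," *Eur. J. Control*, vol. 28, pp. 1–19, 2016.

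[5] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, vol. 5, pp. 1291–1296, 2021.

[6] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, vol. 69, pp. 4851–4858, 2024.

[7] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[8] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, pp. 442–462, 2001.

[9] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, pp. 135–140, 2000.

[10] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

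[11] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[12] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[13] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[14] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theor. Comput. Sci.*, vol. 132, pp. 113–128, 1994.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] C. G. Jockusch and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Trans. Amer. Math. Soc.*, vol. 173, pp. 33–56, 1972.
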